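# Correlated Samples Can Outperform Independent Samples in Gradient-Based Monte Carlo Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators based on Stein's method use the gradient of the log-density at each sampled state to converge faster than an ordinary average. Existing theory shows that Markov chain output can match the rates obtained for independent samples. We show that it can do strictly better. For a Langevin chain on the torus in dimension $d\ge5$, and a sufficiently smooth target, we determine the minimax exponent of the integration error as a function of the step size. We characterise when a vanishing step size beats every gradient-based estimator that uses the same number of independent samples, and we find the best such step size. Our upper bound also gives a strict improvement in dimensions three and four.

## 1 Introduction

We study estimation of the integral
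$$I=\int f\,\mathrm d\Pi$$
from $n$ triples $(x_i,f(x_i),\nabla\log\pi(x_i))$, where $\pi$ is the density of $\Pi$ and the states $x_i$ are the output of a sampler. This is the information used by estimators based on Stein's method. Values of $\pi$ itself are not used. Independent draws from $\Pi$ are usually regarded as the ideal that a Markov chain should imitate. We ask whether they are ideal for this kind of information.

**Main Contribution:** They are not. Under explicit smoothness conditions, $n$ strongly correlated draws from $\Pi$ allow an error that is smaller, by a power of $n$, than anything achievable from $n$ independent draws. For $d\ge5$ we obtain matching upper and lower bounds on the exponent.

**Control Functionals:** The control functional estimator of Oates, Girolami and Chopin (2017) was analysed by Oates, Cockayne, Briol and Girolami (2019). For $\pi\in C^{a+1}$, and $f$ in a Stein reproducing kernel Hilbert space built from a kernel of smoothness $b$, they obtained the error exponent
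$$\gamma_0=\frac12+\frac{a\wedge b}{d}.$$
This holds both for independent samples and for a fixed uniformly ergodic, reversible chain. They also varied the step size of a random walk on the torus numerically, and found that short steps increased the error. Barp et al. (2022) treated Sobolev integrands, again with a common rate for independent and dependent samples. Both analyses measure a point set by its fill distance, and so cannot detect a benefit from short steps.

**Technical Contribution:** Let $\log\pi\in C^{a+1}$ with $a+1>d/2$, and let $f\in C^b$. Consider a Langevin chain with step size $n^{-1/2}\ll\epsilon\le n^{-1/d}$. Its fill distance is about $\ell=(n\epsilon^2)^{-1/(d-2)}$. For $d\ge3$ we construct an estimator with error
$$\rho=\ell^{d/2}\Big(\ell^{(a+1)\wedge b}+\epsilon^{a-\vartheta}\ell^{\vartheta}\Big),\qquad \vartheta=\frac{a(d-4)_+}{2a+d-2},\tag{1}$$
up to an arbitrarily small power of $n$. For $d\ge5$ we prove that no estimator does better. At $\epsilon=n^{-1/d}$ the exponent is $\gamma_0$. When $d\ge4$, $b>a$ and $2a(a-1)>d$, it initially improves as the step is shortened.

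The reason is that gradients determine differences of $\log\pi$ only through integration, and integration is most accurate along closely spaced points. A chain with short steps supplies long strands of such points. Its near-returns join these strands into a network.

**Relation to Other Acceleration Methods:** Dependence can accelerate integration by spreading points more evenly, as in stratification (Bakhvalov, 1959; Haber, 1969) or determinantal sampling (Bardenet and Hardy, 2020). The points considered here are spread *less* evenly than independent ones. For function values alone, this would not help: on Sobolev classes, the quality of a point set is governed by the distance to its nearest point (Krieg and Sonnleitner, 2024).

Several ideas used below come from elsewhere. Integration of gradients along a path underlies path sampling (Gelman and Meng, 1998). Zhou, Sugiyama and Suzuki (2026) use randomised line integration, at freely chosen points, for gradient-only optimisation. Correcting accumulated error at near-returns is familiar from robotic mapping (Lu and Milios, 1997), and the link between relative measurements and electrical resistance is described by Barooah and Hespanha (2007). Our lower bound uses the classical abundance of cut times above dimension four (Lawler, 1991), in a form proved here.

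**Outline:** Sec. 2 describes the estimator and states the results. Sec. 3 evaluates the exponents in examples, and Sec. 4 concludes. Proofs are in the Supplement.

## 2 Methods

### 2.1 Set-up and Notation

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge3$, and write $\pi\propto e^U$. For real $\beta>0$, let $C^\beta$ denote the usual Hölder space. We assume:

- **(A1)** $\|U\|_{C^{a+1}}\le1$, where $a+1>d/2$.
- **(A2)** $\|f\|_{C^b}\le1$, where $b>0$.

An estimator $I_n$ is a measurable function of $\{(x_i,f(x_i),\nabla U(x_i))\}_{i=1}^n$ and of auxiliary randomness. It may depend on $a$, $b$ and the sampling scheme.

An exponent $\gamma$ is *attainable* if, for each $\delta>0$, some sequence of estimators satisfies
$$\sup_{U,f}\mathbb P\big(|I_n-I|>n^{-\gamma+\delta}\big)\to0 .$$
It is *unimprovable* if, for each $\delta>0$, every sequence of estimators satisfies
$$\sup_{U,f}\mathbb P\big(|I_n-I|>n^{-\gamma-\delta}\big)\to1 .$$
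Both suprema are over (A1,2).

### 2.2 Langevin Samples

Consider the diffusion whose generator gives rise to the Stein operator, observed at regular times:
$$\mathrm dX_t=\tfrac12\nabla U(X_t)\,\mathrm dt+\mathrm dW_t,\qquad X_0\sim\Pi,\qquad x_i=X_{i\epsilon^2}.\tag{2}$$
This chain is reversible and uniformly ergodic, and each $x_i$ has law $\Pi$. Its autocorrelations are non-negative, so its ordinary average never has smaller variance than an average of independent draws.

All results also hold for the unadjusted Langevin algorithm, in which the drift is frozen between observations. The proofs are the same. Our main interest is the following regime:

- **(A3)** $\epsilon=n^{-\kappa}$, where $1/d\le\kappa<1/2$.

Put $T=n\epsilon^2$ and $\ell=T^{-1/(d-2)}$, so that $\epsilon\le\ell$.

### 2.3 Integration Along the Sample Path

We first describe the estimator informally. After a pilot fit, the main task is to estimate $\int gU$ for a known $g$ with $\int g=0$. This is a weighted sum of differences of $U$.

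The difference across one step can be estimated with a mean-zero error of size $\epsilon^{a+1}$. A stretch of path of diameter $r$ has $r^2/\epsilon^2$ steps, so it accumulates variance $r^2\epsilon^{2a}$. Crossing a gap of width $s$ between two stretches costs variance $s^{2a+2}$. For $d\ge5$, a stretch typically comes within $s$ of another when $Tr^2s^{d-4}\approx1$. Balancing the two costs gives
$$s_*=(\epsilon^{2a}\ell^{d-2})^{1/(2a+d-2)} .$$

Accordingly, we define
$$s=\max\{s_*,\ \ell^{(a+2)/(a+1)}\},\qquad r^2=\ell^{d-2}s^{4-d}\qquad(d\ge5),\tag{3}$$
and $s=\epsilon$, $r=\ell$ for $d=3,4$. Direct substitution, using (A1), shows that for some $c>0$,
$$\epsilon\le s\le\ell\le r\le\ell^{c},\qquad r^2s^{d-4}\ge\ell^{d-2},\qquad \ell^{d-2}\big(s^{2a+2}+r^2\epsilon^{2a}\big)\le2\rho^2.\tag{4}$$
The estimator combines the local differences using weights given by an electrical current on the resulting network.

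### 2.4 Theoretical Results

#### 2.4.1 The Case of Independent Samples

The first result provides the benchmark.

**Theorem 1.** *Assume (A1,2). For independent draws from $\Pi$, the exponent $\gamma_0$ is unimprovable. If $a\ge d/2$, the same holds for the Langevin chain with $\epsilon=n^{-\kappa}$ and $0\le\kappa\le1/d$.*

#### 2.4.2 The Case of Non-Independent Samples

Write $\nu=(1-2\kappa)/(d-2)$, so that $\ell=n^{-\nu}$. Then $\rho$ is of order $n^{-\gamma(\kappa)}$, where
$$\gamma(\kappa)=\frac{d\nu}{2}+\min\Big\{\big((a+1)\wedge b\big)\nu,\ \ (a-\vartheta)\kappa+\vartheta\nu\Big\}.\tag{5}$$

**Theorem 2.** *Assume (A1–3). For $d\ge3$, the exponent $\gamma(\kappa)$ is attainable.*

**Theorem 3.** *Assume (A1–3). For $d\ge5$, the exponent $\gamma(\kappa)$ is unimprovable.*

**Corollary 1.** *Assume (A1,2). For $d\ge5$, some step size satisfying (A3) admits an attainable exponent greater than $\gamma_0$ if and only if*
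$$b>a\qquad\text{and}\qquad 2a(a-1)>d.$$
*These conditions are also sufficient for $d=4$, and $b>a>3$ is sufficient for $d=3$.*

*Suppose that $d\ge4$, $2a(a-1)>d$ and $b\ge a+1$, and put $\Delta=da(a+1)+2a+d-2$. Then $\gamma(\kappa)$ is maximised at*
$$\kappa^*=\frac{2a(a+2)+d-2}{2\Delta},\qquad\text{where}\qquad \gamma(\kappa^*)=\frac12+\frac ad+\frac{(d-2)\big(2a(a-1)-d\big)}{2d\Delta}.$$

### 2.5 Commentary

**On the Assumptions:** Oates et al. (2019) place $f$ in a space that depends on $\pi$. We use fixed smoothness classes, so that both sampling schemes are compared on the same problems. The restriction $a+1>d/2$ makes linearisation errors negligible, and lets the law of the chain be learned from a pilot run.

**On the Results:** If $\pi$ itself can be evaluated at chosen points, a ratio of classical randomised cubature rules has exponent $\frac12+\frac{(a+1)\wedge b}{d}$. For $b\ge a+1$, independent gradient samples therefore lose one derivative. The chain recovers a fraction of that derivative, and the fraction tends to $1-2/d$ as $a\to\infty$. We do not claim that Theorem 2 is sharp for $d=3,4$.

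**On the Step Size:** If $b\le a$, then $\gamma(\kappa)<\gamma_0$ for all $\kappa>1/d$. This agrees qualitatively with the random walk experiment of Oates et al. (2019), in which $\Pi$ was uniform. Short steps help only when the smoothness of the density is the limiting factor.

**On Computation:** Our estimator is not the kernel control functional estimator. It is built to establish the rate, and no claim is made about its practical cost.

## 3 Illustration

The following values are calculated from Eqn. 5 with $b\ge a+1$. They are not simulation results.

| $d$ | $a$ | $\gamma_0$ | Best $\kappa$ | $\gamma(\kappa)$ | Matching lower bound |
|---|---|---|---|---|---|
| 3 | 4 | 1.833 | $5/14$ | 1.857 | not proved |
| 4 | 4 | 1.500 | $5/18$ | 1.556 | not proved |
| 5 | 3 | 1.100 | $11/46$ | 1.130 | Theorem 3 |
| 6 | 4 | 1.167 | $13/66$ | 1.212 | Theorem 3 |
| 10 | 10 | 1.500 | $31/282$ | 1.560 | Theorem 3 |

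## 4 Conclusion

Neither mixing time nor fill distance determines the value of a sample of gradients. A chain that is worse in both respects can permit a faster rate.

Three questions remain: (i) the sharp exponents in dimensions three and four; (ii) the rough case $a+1\le d/2$; and (iii) whether a Stein kernel estimator can attain the improved rate.

## 5 Supplement

### 5.1 Additional Notation

Fix $\eta>0$, as small as required, and let $K$ be the power of two in $[n^\eta,2n^\eta)$. Constants $c,C>0$ depend only on $a,b,d$. We write $A\lesssim B$ if $A\le K^CB$ for all large $n$. This absorbs logarithms and constants that depend on $\eta$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. Our bounds are uniform, so polynomially many such events may be intersected.

We use the following standard facts.

- **(F1)** W.o.p., Brownian motion on $[0,n^2]$ oscillates by at most $\sqrt t\log n$ on every interval of length $t\in[n^{-2},1]$.
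- **(F2)** A Gaussian with covariance $t\,\mathrm{Id}$, projected to $\mathcal X$, has density at most $C(1+t^{-d/2})$.
- **(F3)** (Girsanov.) Changing a bounded adapted drift by at most $h$ on $[0,t]$ changes the path law by Kullback–Leibler divergence at most $th^2/2$. The density relative to Brownian motion is $\exp(M_t-\frac12\langle M\rangle_t)$, for a continuous martingale with $\langle M\rangle_t\le Ct$.
- **(F4)** (Khasminskii's lemma.) If $Y_j\ge0$ are adapted and $\mathbb E[\sum_{j\ge i}Y_j\mid\mathcal F_i]\le A$ for all $i$, then $\mathbb E(\sum_jY_j)^p\le p!A^p$. Hence $\sum_jY_j\le KA$ w.o.p.
- **(F5)** (Tropp, 2012, Thm. 1.1.) Suppose that a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $2$, has mean $K\,\mathrm{Id}$. Then its spectrum lies in $[K/2,2K]$ with probability at least $1-2Ne^{-cK}$.
- **(F6)** If $G\in C^\beta(\mathcal X)$ vanishes on a set of sufficiently small fill distance $h$, then $\|G\|_\infty\le Ch^\beta\|G\|_{C^\beta}$. This follows from local polynomial reproduction (Wendland, 2005, Thm. 3.14).

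### 5.2 Proofs: Upper Bound

In this subsection, round $s,\ell,r$ up to the form $2^j\epsilon$, and then multiply $r$ by $K^3$. Thus $\epsilon\le s\le\ell\le r/K^3$, and Eqn. 4 holds up to factors $K^C$. Partition $\mathcal X$ into congruent *small cells*, of side in $[\ell/2,\ell]$, and separately into congruent *large cells*, of side in $[r/2,r]$.

A *piece* from a large cell $Q$ is a Brownian path in $\mathbb R^d$ on $[0,3r^2]$, started uniformly in $Q$. It is observed, together with $f$ and $\nabla U$, at multiples of $\epsilon^2$.

Lemmas 1–3 concern an *ideal experiment*, in which each large cell supplies a stack of pieces and all pieces are independent. The proof of Theorem 2 extracts these stacks from the chain. Put
$$m=\lceil K^5(r/\ell)^{d-2}\rceil .$$

**Lemma 1.** *Let $X$ be a piece, $t$ an observation time (the anchor), and $\sigma\in\{\epsilon,2\epsilon,4\epsilon,\dots,\ell\}$. Suppose the window $[t,t+K^3\sigma^2]$ lies in $[0,3r^2]$. Let $\psi$ be bounded, supported in $X_t+[-K\sigma,K\sigma]^d$, and not dependent on the path in the interior of the window.*

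*The observations in the window give estimates of $\int\psi f$, of $\int\psi\,\partial_iU$ and, if $\int\psi=0$, of $\int\psi U$. They also determine an event $E$, which holds w.o.p. and does not depend on $\psi$, with the following property. Each error, multiplied by $1_E$, has mean zero given everything outside the interior of the window, and has absolute value*
$$\lesssim\|\psi\|_\infty\,\sigma^{d+\beta},$$
*where $\beta=b$, $a$, $a+1$ respectively. The same holds with time reversed.*

*Proof.* Let $G=f$ or $G=\partial_iU$. Fix a configuration of $D$ points that is unisolvent for polynomials of degree $\lceil\max(a,b)\rceil$, and a neighbourhood of it on which interpolation is uniformly stable.

Divide the first $K$ increments of duration $\sigma^2$ in the window into groups of $D$. After translation and scaling by $1/\sigma$, the states of each group lie in that neighbourhood with probability at least $c$, independently over groups. Let $E$ be the event that some group does so, and that
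$$\max_{j\le K}|X_{t+j\sigma^2}-X_t|\le K^{1/2}\sigma\log n,\qquad |X_{t+K^3\sigma^2}-X_t|\le K^{3/2}\sigma\log n .$$
On $E$, interpolate $G$ on the first such group by a polynomial $p$. Comparison with a Taylor polynomial gives $|G-p|\lesssim\sigma^\beta$ on the support of $\psi$.

Condition on the path outside $(t+K\sigma^2,t+K^3\sigma^2)$, which determines $E$ and $p$. Then $Y=X_{t+K^2\sigma^2}$ has a known Gaussian density $q$, with standard deviation of order $K\sigma$. On $E$ its mean is within $K\sigma$ of $X_t$, so $q\ge c(K\sigma)^{-d}$ on the support of $\psi$. The estimate
$$\int\psi p+\frac{\psi(Y)\,(G-p)(Y)}{q(Y)}$$
is therefore conditionally unbiased on $E$ and satisfies the stated bound.

Now suppose $\int\psi=0$. Let $\psi_i$ be the average of $\psi$ over the first $i$ coordinates of the cube, so that $\psi_0=\psi$ and $\psi_d=0$. Let $\theta_i$ be the primitive of $\psi_i-\psi_{i-1}$ in coordinate $i$, started at the face of the cube. Then $\theta_i$ is supported in the cube, $\|\theta_i\|_\infty\le CK\sigma\|\psi\|_\infty$, and $\int\psi U=\sum_i\int\theta_i\,\partial_iU$. Apply the preceding rule to each term. ∎

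We will add these errors as follows. Condition on a set of states, called the *skeleton*, and on any auxiliary variables. Suppose that:

- they determine the anchors, and a bound $\Psi\ge\|\psi\|_\infty$ for each term;
- no skeleton time is interior to a window;
- each $\psi$ otherwise depends only on the anchor state and its neighbour outside the window.

By Lemma 1, two errors are then conditionally uncorrelated unless their windows lie on the same piece and within $\epsilon^2$ of each other. If each window is this close to $\lesssim1$ others of the same scale, then, since there are $O(\log n)$ scales,
$$\mathbb E\Big[\Big(\sum 1_E\cdot\text{error}\Big)^2\,\Big|\,\text{skeleton}\Big]\lesssim\sum\Psi^2\sigma^{2d+2\beta}.\tag{6}$$

Call the first $m$ pieces of each stack *hubs*. States at multiples of $K^4\ell^2$ are *coarse*, and states at multiples of $K^4s^2$ are *fine*. Every coarse state is fine. A *contact* is a pair of fine states, on different pieces, at distance at most $s$.

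**Lemma 2.** *W.o.p., every small cell contains a coarse state of a hub. Moreover, w.o.p., using $\lesssim m$ further pieces per stack, one can construct a multigraph on the hubs such that:*

1. *each edge has its own further piece, which has a contact with both endpoints;*
2. *all degrees are at most $CK$;*
3. *the graph Laplacian has spectral gap at least $cr^2$.*

*The construction uses only fine states and auxiliary randomness.*

*Proof.* **Step #1:** *Cover the small cells.* Fix a small cell meeting a large cell $Q$. Let $N$ count its visits by one hub from $Q$ at coarse times in $[r^2,2r^2]$. Then $\mathbb EN\ge cK^{-4}(\ell/r)^{d-2}$. Also $\mathbb EN^2\le C\,\mathbb EN$, because $\sum_j j^{-d/2}<\infty$. Hence $\mathbb P(N\ge1)\ge c\,\mathbb EN$, and all $m$ hubs miss the cell with probability at most $e^{-cK}$.

**Step #2:** *Bound the number of contacts.* Fix adjacent large cells $Q,Q'$ and consider their $2m$ hubs. Put $H_0=m(r/s)^{4-d}$, so that $H_0\gtrsim1$ by Eqn. 4. Define
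$$\Gamma(x)=\sum_y(1+|x-y|/s)^{2-d},$$
where $y$ runs over the fine states of these hubs.

Reveal the states in order, one hub at a time. The remainder of the current hub contributes conditional mean at most
$$C\sum_{0\le j\le3r^2/s^2}(1+j)^{1-d/2}\lesssim1+(r/s)^{4-d}.$$
Each later hub contributes mean at most $C(r/s)^2(s/r)^{d-2}$, since its states have density at most $Cr^{-d}$. Thus (F4) gives $\Gamma(x)\lesssim H_0$ w.o.p. Moving $x$ by $s$ changes $\Gamma$ by a bounded factor, so a union bound over a net gives $\sup_x\Gamma(x)\lesssim H_0$ w.o.p.

Condition on such hubs. Let $Z_\alpha$ count the contacts of a fresh piece from $Q$ with hub $\alpha$. Summing Gaussian transition densities shows that, from a fine state at $x$, the expected number of remaining contacts is at most $C\Gamma(x)$. A second use of (F4) gives
$$\sum_\alpha Z_\alpha\le H:=K^CH_0\qquad\text{w.o.p.}$$

**Step #3:** *Generate uniformly distributed edges.* By (F1), w.o.p. every hub stays within $r$ of its start until time $r^2/K$. It therefore has $\gtrsim(r/s)^2$ fine states within $Cr$ of $Q$.

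In that region, the fresh piece has joint density at least $cr^{-2d}$ at any pair of times from $[r^2/2,r^2]\times[2r^2,3r^2]$. Thus, for all $\alpha,\alpha'$,
$$\mathbb E[Z_\alpha Z_{\alpha'}\mid\text{hubs}]\gtrsim(r/s)^8(s/r)^{2d}=H_0^2/m^2 .$$
On $\{\sum_\alpha Z_\alpha\le H\}$, select the ordered pair $(\alpha,\alpha')$ with probability $Z_\alpha Z_{\alpha'}/H^2$. With the remaining probability, select nothing. The counts are polynomially bounded, so the excluded event is negligible, and each pair is selected with probability $\gtrsim m^{-2}$.

Discard selections at random to make these probabilities equal. Then $K^Cm$ fresh pieces produce, w.o.p., $Km$ independent uniform pairs. Take these as edges, ignoring loops.

**Step #4:** *Bound the spectral gap.* On vectors of mean zero, the Laplacian of these edges has expectation $K\,\mathrm{Id}$. By (F5), its spectrum there lies in $[K/2,2K]$ w.o.p. In particular its degrees are at most $2K$.

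Repeat the construction for each pair of adjacent large cells. Let $w$ be a function on all hubs, with cell averages $\bar w_Q$ and overall average $\bar w$. Then
$$\sum_{\text{edges}}(w_\alpha-w_{\alpha'})^2\ \ge\ c\sum_\alpha(w_\alpha-\bar w_{Q(\alpha)})^2+cm\sum_{Q\sim Q'}(\bar w_Q-\bar w_{Q'})^2\ \ge\ cr^2\sum_\alpha(w_\alpha-\bar w)^2.$$
The last step is the Poincaré inequality on the discrete torus. ∎

**Lemma 3.** *Let $\|g\|_\infty\le1$. Using $\lesssim m$ pieces per stack, one can estimate $\int gf$, $\int g\,\partial_iU$ and, if $\int g=0$, $\int gU$. Restricted to an event that holds w.o.p. and does not depend on $g$, the mean square errors are respectively*
$$\lesssim\ell^{d+2b},\qquad\lesssim\ell^{d+2a},\qquad\lesssim\rho^2 .$$

*Proof.* The event is the intersection of those in (F1), Lemma 1 (for all windows) and Lemma 2. Whenever a required property of a skeleton fails, we set the corresponding terms to zero.

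**Step #1:** *Integrate over small cells.* In each small cell $S$, choose a coarse hub state $y_S$, using the coarse states only. Apply Lemma 1 at $y_S$, with $\sigma=\ell$ and $\psi=g1_S$. There are $O(\ell^{-d})$ terms, so Eqn. 6 for the coarse skeleton gives the first two bounds.

**Step #2:** *Move the mass onto the hubs.* Let $U_\sigma(x)$ be the average of $U$ over the ball of radius $\sigma$ about $x$, and put $\mu_S=\int_Sg$. Then
$$\int gU=\sum_S\Big[\int_SgU-\mu_SU_\ell(y_S)\Big]+\sum_S\mu_S\big[U_\ell(y_S)-U_\epsilon(y_S)\big]+\sum_S\mu_SU_\epsilon(y_S).\tag{7}$$
Split the second bracket into differences $U_\sigma-U_{\sigma/2}$. Every term in the first two sums then has the form $\int\psi U$, with $\int\psi=0$ and $\|\psi\|_\infty\le C\ell^d\sigma^{-d}$. By Eqn. 6 for the coarse skeleton, these sums can be estimated with mean square error $\lesssim\ell^{d+2a+2}$.

**Step #3:** *Route the mass through the network.* Let $\mu_\alpha$ and $\bar\mu_\alpha$ be the sums of $\mu_S$ and $|\mu_S|$ over those $S$ for which $y_S$ lies on hub $\alpha$. A hub has at most $C(r/\ell)^2$ coarse states, so $\bar\mu_\alpha\le Cr^2\ell^{d-2}$. Since $\sum_\alpha\bar\mu_\alpha\le1$,
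$$\sum_\alpha\bar\mu_\alpha^2\le Cr^2\ell^{d-2}.$$
Also $\sum_\alpha\mu_\alpha=0$. Solve the graph Poisson equation with right-hand side $(\mu_\alpha)$, and let $J_e$ be the difference of the solution across the oriented edge $e$. The spectral gap gives $\sum_eJ_e^2\le C\ell^{d-2}$.

Write $o_\alpha$ for the initial state of hub $\alpha$. The last sum in Eqn. 7 equals
$$\sum_S\mu_S\big[U_\epsilon(y_S)-U_\epsilon(o_{\alpha(S)})\big]+\sum_{e=(\alpha,\alpha')}J_e\big[U_\epsilon(o_\alpha)-U_\epsilon(o_{\alpha'})\big].$$
Telescope the first bracket along the hub. Telescope the second along hub $\alpha$, across a contact, along the piece belonging to $e$, across a second contact, and along hub $\alpha'$. All coefficients are determined by the fine skeleton and auxiliary variables.

**Step #4:** *Estimate the differences.* For the difference of $U_\epsilon$ across one step, use Lemma 1 with $\sigma=\epsilon$. Take the window just after the step or just before it. Fine times are at least $K^4\epsilon^2$ apart, so one of these windows lies between consecutive fine times. If the step is longer than $\epsilon\log n$, set $\psi=0$.

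A step on hub $\alpha$ has total coefficient at most $\bar\mu_\alpha+\sum_{e\ni\alpha}|J_e|$ in absolute value. A step on the piece of $e$ has coefficient at most $|J_e|$. By the degree bound, the squared coefficients sum to $\lesssim(r/\epsilon)^2\ell^{d-2}$. By Eqn. 6, the steps contribute mean square error $\lesssim\ell^{d-2}r^2\epsilon^{2a}$.

At a contact $(y,y')$, pass dyadically from $U_\epsilon(y)$ to $U_s(y)$, then to $U_s(y')$, and then dyadically to $U_\epsilon(y')$. This requires $O(\log n)$ applications of Lemma 1, anchored at fine states and with $\sigma\le s$. Each anchor is used $\lesssim1$ times. The contacts therefore contribute $\lesssim\ell^{d-2}s^{2a+2}$. Eqn. 4 completes the proof. ∎

*Proof of Theorem 2.* We show that $K^Cn$ states, at step size $\epsilon$, give error $\lesssim\rho$ with probability tending to one. The theorem follows on replacing $n$ by $n^{1-C\eta}$ and taking $\eta$ small, since Eqn. 5 is continuous in $\kappa$.

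**Step #1:** *The chain visits every cell often.* Let $\sigma\in\{\ell,r\}$, and fix a cell of that scale. Count its visits at multiples of $4\sigma^2$ during $[1,2]$. For Brownian motion from any starting point, the count $N$ satisfies $\mathbb EN\ge c\sigma^{d-2}$ and, by (F2), $\mathbb EN^2\le C\,\mathbb EN$. Hence a visit has probability at least $c\sigma^{d-2}$.

With a bounded drift, (F3) and Hölder's inequality give probability at least $c_\eta\sigma^{(d-2)(1+\eta)}\gtrsim\sigma^{d-2}$. Apply this conditionally on successive time intervals. For any given $C'$, a run of duration $K^CT$, with $C$ large enough, then visits every cell at least $K^{C'}(\sigma/\ell)^{d-2}$ times w.o.p.

**Step #2:** *Learn the law of the chain.* Choose $(\hat U,\hat f)$ satisfying (A1,2) and agreeing with the data in the first half of the run. By Step #1 and (F6), w.o.p.
$$\|\nabla\hat U-\nabla U\|_\infty\lesssim\ell^a,\qquad\|\hat f-f\|_\infty\lesssim\ell^b .$$
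By (F3), using $\hat U$ in the drift for the second half changes its conditional law by divergence $\lesssim T\ell^{2a}\lesssim\ell^{2a+2-d}$. This tends to zero by (A1). By Pinsker's inequality, we may assume that the second half follows the known $\hat U$ dynamics. The observations are still those of $f$ and $\nabla U$.

**Step #3:** *Extract independent pieces.* Divide the second half into intervals of duration $4r^2$. The states in the last $3r^2$ of an interval form a candidate piece. If the interval starts at $x\in Q$, let $P_x$ be the law of the candidate. Let $R_Q$ be the law of the observed states of a piece from $Q$, projected to $\mathcal X$. The projection can be undone w.o.p., because all steps are short.

Without drift, the law of the candidate dominates $2c_0R_Q$ for a constant $c_0>0$. By (F3), the density due to the drift exceeds $1/2$ outside an event of Brownian probability at most $e^{-c/r^2}$. Accept the candidate with probability
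$$1\wedge c_0\frac{\mathrm dR_Q}{\mathrm dP_x}.$$
The sub-probability law of an accepted candidate is then within $e^{-c/r^2}$ of $c_0R_Q$.

W.o.p., the run can therefore be coupled with independent stacks drawn in advance. In each interval, with probability $c_0$ independently of the past, the candidate is accepted and equals the next unused piece in the stack of $Q$. By Step #1, w.o.p. we obtain enough of every stack for two independent applications of Lemma 3.

**Step #4:** *Refine the pilot estimate.* Use the first batch to estimate the Fourier coefficients of $\nabla U$. This gives the coefficient of $U$ at frequency $j\ne0$ with mean square error $\lesssim\ell^{d+2a}|j|^{-2}$. The sum of these errors over $0<|j|\le1/\ell$ is $\lesssim\ell^{2a+2}$. By (A1), so is the squared truncation error.

Clip the resulting series to $[-2,2]$ and call it $\tilde U$. Then $V=U-\int U-\tilde U$ is bounded, and $\|V\|_2\lesssim\ell^{a+1}$ with probability tending to one.

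**Step #5:** *Linearise.* Let $\tilde\pi\propto e^{\tilde U}$ and $g=(\hat f-\int\hat f\tilde\pi)\tilde\pi$. Then $g$ is bounded and $\int g=0$. Expanding $I=\int fe^V\tilde\pi\big/\int e^V\tilde\pi$ gives
$$I=\int f\tilde\pi+\int gU-\int g\tilde U+O\big(\|V\|_2^2+\|V\|_2\|f-\hat f\|_\infty\big).$$
The remainder is $\lesssim\ell^{2a+2}+\ell^{a+1+b}\lesssim\rho$, by (A1). The third integral is known. Estimate the first two from the second batch, using Lemma 3, and apply Markov's inequality. ∎

### 5.3 Proofs: Lower Bounds

The scales now take their original values. In the setting of Theorem 1, put $\ell=n^{-1/d}$. *Reference states* are states generated by the sampling scheme with $U=0$.

Let $B_\lambda$ be the periodic tensor-product B-splines of order $\lceil a\rceil+3$ on dyadic meshes, and let $\sigma_\lambda$ be the mesh width of $B_\lambda$. At each scale they form a non-negative partition of unity. Their closed supports have bounded overlap and diameter at most $C\sigma_\lambda$. When a spline is rewritten on the next finer mesh, each new coefficient is a convex combination of *parent* coefficients, whose supports contain the new support.

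Put $F(x)=\cos(2\pi x^{(1)})$. Given dyadic scales $n^{-1}\le\sigma_1\le\sigma_0\le\ell$, let $F_0$ be the spline at scale $\sigma_0$ whose coefficients are the values of $F$ at the centres of the supports. Then $\|F_0\|_{C^{a+1}}\le C$ and $\|F_0-F\|_\infty\le C\sigma_0$. We consider functions
$$v=F_0+\sum_{\sigma_1\le\sigma_\lambda\le\sigma_0}u_\lambda B_\lambda,\qquad\text{with energy}\qquad\mathcal E=\sum_\lambda\sigma_\lambda^{-2a-2}u_\lambda^2 .\tag{8}$$

**Lemma 4.** *Let numbers $w_i$ satisfy $w_i=w_j$ whenever $x_i,x_j$ lie in a common support at scale $\sigma_1$. Then some $v$ of the form (8) has $\nabla v(x_i)=0$ for all $i$. Its coefficient $u_\lambda$ vanishes unless the support of $B_\lambda$ contains a state. Otherwise, for some state $x_i$ in that support:*

- *if $\sigma_\lambda=\sigma_0$, then $|u_\lambda|\le|w_i-F(x_i)|+C\sigma_0$;*
- *if $\sigma_\lambda<\sigma_0$, then $|u_\lambda|\le|w_i-w_j|$ for some $x_j$ within $C\sigma_\lambda$ of $x_i$.*

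*Proof.* Start from $F_0$ and work from coarse to fine. At each scale, rewrite the current function on that mesh. For each support that contains a state, choose one such $x_i$ and reset the coefficient to $w_i$. Let $u_\lambda$ be the change.

The parents of an occupied support are occupied, so the bounds follow by convexity. At the last scale, every spline whose closed support contains $x_i$ has coefficient $w_i$. Hence $v$ is constant near $x_i$. ∎

Say that $\omega$ is a *lower bound* if $\sup_{U,f}\mathbb P(|I_n-I|\ge K^{-C}\omega)\to1$ for all estimators.

**Lemma 5.** *In the settings of Theorems 1 and 3:*

1. *Let $\ell^{a+1+d/2}\le\omega\le\ell^{a+1}$. Suppose that, with probability tending to one, some $v$ of the form (8) has zero gradient at all reference states, $\int Fv\ge1/4$ and $\mathcal E\lesssim\omega^{-2}$. Then $\omega$ is a lower bound.*
2. *The quantity $\ell^{d/2+(a+1)\wedge b}$ is a lower bound.*

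*Proof.* Take $f=cF$, with $c$ small enough for (A2). For independent standard normal variables $\xi$, take
$$U=K^{-1}\Big(\omega\xi_0F_0+\sum_{\sigma_1\le\sigma_\lambda\le\sigma_0}\sigma_\lambda^{a+1}\xi_\lambda B_\lambda\Big).$$
There are $O(\log n)$ scales. Thus w.o.p. (A1) holds, $\|U\|_\infty\le K^{-1/2}\ell^{a+1}$ and $\|\nabla U\|_\infty\le K^{-1/2}\ell^a$.

The divergence of the law of the states from the reference law is at most $Cn\|U\|_\infty^2$ for independent draws. For the chain it is at most $C\|U\|_\infty^2+CT\|\nabla U\|_\infty^2$. It tends to zero under the stated hypotheses. We may therefore use reference states that are independent of $\xi$.

We have $I=c\int FU+O(\ell^{2a+2})$. By (A1), the remainder is smaller than $\omega$ by a fixed power of $n$. Given the states, the observed gradients are linear in $\xi$, so $\int FU$ is conditionally Gaussian. It suffices to show that its conditional standard deviation is $\gtrsim\omega$.

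The function $v$ corresponds to a coefficient vector $\zeta$ with $|\zeta|^2=K^2(\omega^{-2}+\mathcal E)$. This vector lies in the kernel of the observation map, so the component of $\xi$ along it is independent of the observations. The standard deviation is therefore at least $\int Fv/|\zeta|\gtrsim\omega$. This proves part 1.

For part 2, use one scale $\sigma$ of order $\ell/K$. In Theorem 1, at most $Cn$ supports are occupied. In Theorem 3, at most $CT\sigma^{-2}\log^dn$ are occupied, by (F1). Both counts are $o(\sigma^{-d})$.

The coefficients of unoccupied supports are independent of the data. They contribute conditional variance $\gtrsim\ell^{2a+2+d}$ to $\int FU$, so the argument above applies with $\omega=\ell^{a+1+d/2}$. If $b<a+1$, take instead $U=0$ and $f=K^{-1}\sigma^b\sum_\lambda\xi_\lambda B_\lambda$. The conditional variance of $I$ is then $\gtrsim\ell^{2b+d}$. ∎

*Proof of Theorem 1.* Use one scale $\sigma$ of order $\ell/K$, and join reference states that share a support. A connected set of $q$ states lies within $Cq\sigma$ of its earliest member. For the chain, (F2) bounds the expected number of such sets by
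$$C_q\,n\big[\sigma^d(n+\epsilon^{-d})\big]^{q-1}\le C_q'\,nK^{-d(q-1)}.$$
For independent draws the same bound holds without the term $\epsilon^{-d}$. Hence, with probability tending to one, component sizes are bounded in terms of $\eta$.

On each component, let $w_i$ be the value of $F$ at one of its states. Lemma 4 gives $O(n)$ non-zero coefficients, each $\lesssim\sigma$. Thus $\mathcal E\lesssim n\ell^{-2a}$ and $\int Fv\to1/2$. Apply both parts of Lemma 5, with $\omega=\ell^{a+d/2}$. ∎

*Proof of Theorem 3.* By Lemma 5(2), we may assume that $s=s_*$ in Eqn. 3. It remains to prove the lower bound $\omega=s^{a+1}T^{-1/2}$, which lies in the range of Lemma 5(1). We have
$$Tr^2s^{d-4}=1,\qquad s^{2a+2}=r^2\epsilon^{2a}.\tag{9}$$
Round $s$ and $r$ up to the form $2^j\epsilon$. This affects Eqn. 9 only by constants. The reference states lie on a Brownian path $X$.

**Step #1:** *Identify short circuits.* Cover $[0,T]$ by consecutive closed *blocks* of duration $r^2$. Only times in these blocks are considered below.

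- Two blocks whose indices differ by at least two *touch* if they contain multiples of $(s/K)^2$ at which the positions of $X$ in $\mathcal X$ are within $(s/K)\log^2n$.
- A step is *looped* if, for some $t\in\{\epsilon^2,2\epsilon^2,4\epsilon^2,\dots,2r^2\}$, there are two multiples of $t/K^2$, at least $t/2$ apart and both within $3t$ of the step, at which the positions are within $(\sqrt t/K)\log^2n$.
- A block is *bad* if it touches another block, or if more than half of its steps are looped.

Let $L$ be a non-empty set of blocks, and let $N_j(L)$ be the set of blocks within index distance $j$ of $L$. Condition on all increments of the lifted path between times in $L$. The rest of the path consists of Brownian bridges and free Brownian ends.

A state in a block at index distance $j\ge2$ from $L$ has conditional variance at least $cjr^2$, relative to the states in $L$. By (F2), the expected number of blocks outside $N_1(L)$ that touch a given block of $L$ is at most
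$$C|L|\Big(\frac{Kr}{s}\Big)^4\Big(\frac{s\log^2n}{K}\Big)^d\Big(r^{-d}+\frac{T}{r^2}\Big)\le|L|K^{-1/2}.\tag{10}$$
Here we used $Tr^{d-2}\ge1$, Eqn. 9 and $d\ge5$.

Whether a step is looped depends only on blocks within distance six of its own. For a step outside $N_9(L)$, each relevant increment has conditional variance at least $ct$. There are $O(K^4)$ pairs of times for each $t$. The conditional probability that the step is looped is therefore at most
$$CK^{4-d}\log^{2d+1}n\le K^{-1/2}.\tag{11}$$

**Step #2:** *Bad components have bounded size.* Join two bad blocks if they are consecutive or touch. An *extension* of $L$ is one of the following:

- a touching pair $A\in N_{10}(L)$, $A'\notin N_1(L)$, in which case we add $A$ and $A'$ to $L$;
- a block $A$ at distance exactly ten from $L$, with more than half of its steps looped, in which case we add $N_6(\{A\})$ to $L$.

In each case the event is determined by the increments between times in the enlarged set.

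Apply Eqn. 10 to $L\cup\{A\}$, and combine Eqn. 11 with Markov's inequality. The conditional expected number of extensions is then at most $C|L|^2K^{-1/2}$. Hence the expected number of sequences of $q$ successive extensions, starting from any single block, is at most $C_qnK^{-q/2}$. For $q=\lceil4/\eta\rceil$, with probability tending to one, no such sequence exists.

Now suppose that a component meets $L$ and is not contained in $N_{10}(L)$. We claim that $L$ has an extension. If there is none of the first type, then every touching pair with a member in $N_{10}(L)$ has both members in $N_1(L)$. A path in the component from $L$ to the complement of $N_{10}(L)$ must then pass through a bad block at distance exactly ten. That block touches no other, so it gives an extension of the second type.

Each extension adds at most 13 blocks. Every component therefore has at most $21(1+13q)$ blocks. By (F1), its spatial diameter is $\lesssim r$.

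**Step #3:** *Assign values to the states.* On all states of a bad component, let $w_i$ be the value of $F$ at one of them. At the remaining block endpoints, let $w_i=F(x_i)$. Within each block that is not bad, interpolate between the endpoint values, using zero increments on looped steps and equal increments on the others. At least half of the steps are available, so
$$|w_i-F(x_i)|\lesssim r,\qquad|w_i-w_j|\lesssim|i-j|\,\epsilon^2/r.\tag{12}$$
Moreover,
$$|x_i-x_j|\le\sigma\le s/K\quad\Longrightarrow\quad w_i=w_j\ \ \text{or}\ \ |i-j|\,\epsilon^2\le2K^2\sigma^2.\tag{13}$$
To see this, use (F1) to round the two times to the relevant grid. If the block indices differ by at least two, the blocks touch, and $w_i=w_j$. Otherwise, if the time lag exceeds $2K^2\sigma^2$, choose $t$ so that the lag lies in $[t,2t)$. Every intervening step is then looped, and again $w_i=w_j$.

Take $\sigma_0$ of order $\ell$, and $\sigma_1$ of order $\epsilon/K$ with a small enough constant. By Eqn. 13, Lemma 4 applies. By Eqn. 12, all coefficients satisfy $|u_\lambda|\lesssim r$. Hence $\|v-F\|_\infty\lesssim r$ and $\int Fv\to1/2$.

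**Step #4:** *Bound the energy.* We show that each of the $O(\log n)$ scales $\sigma$ contributes $\lesssim Ts^{-2a-2}$, which is of order $\omega^{-2}$.

The coarsest scale contributes $\lesssim\ell^{-2a-2-d}r^2$. By Eqn. 9 and (A1), this is
$$\lesssim T\ell^{-2a-2}(\ell/s)^{d-4}\lesssim Ts^{-2a-2}.$$

Next suppose that $C\sigma\le s/K$. By (F1), $\lesssim T/\sigma^2$ supports are occupied. By Eqns. 12 and 13, each coefficient is $\lesssim\sigma^2/r$. Since $\sigma\gtrsim\epsilon$, the contribution is
$$\lesssim T\sigma^{-2a}r^{-2}\lesssim T\epsilon^{-2a}r^{-2}\lesssim Ts^{-2a-2}.$$

At each remaining scale we have $\sigma\gtrsim s$. Round the times of the pair $(x_i,x_j)$ in Lemma 4 to multiples of $\sigma^2$. By (F1), the rounded positions are within $\sigma\log^2n$ of each other, and each rounded pair accounts for $\lesssim1$ coefficients.

For a pair at lag $k\sigma^2$, this proximity has probability $\lesssim(1+k)^{-d/2}+\sigma^d$, by (F2). By Eqn. 12, the corresponding coefficients satisfy
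$$u_\lambda^2\lesssim\min\{(1+k)\sigma^2/r,\ r\}^2\le\min\{(1+k)\sigma^2,\ r^2\}.$$
Restricted to the events above, the expected contribution of this scale is therefore
$$\lesssim\sigma^{-2a-2}\,\frac{T}{\sigma^2}\Big[\sigma^2\sum_{k\ge0}(1+k)^{1-d/2}+\frac{T}{\sigma^2}\,\sigma^dr^2\Big]\lesssim T\sigma^{-2a-2}\big[1+(\sigma/s)^{d-4}\big]\lesssim Ts^{-2a-2}.$$
Markov's inequality gives $\mathcal E\lesssim\omega^{-2}$ with probability tending to one. Lemma 5 completes the proof, since $\eta$ can be arbitrarily small. ∎

*Proof of Corollary 1.* Eqn. 5 is the minimum of two affine functions of $\kappa$. The first is strictly decreasing, and equals $\frac12+\frac{(a+1)\wedge b}{d}$ at $\kappa=1/d$. The second equals $\frac12+\frac ad$ there. Its slope is
$$a-\frac{d(1+\vartheta)}{d-2}=\begin{cases}a-3,&d=3,\\[2pt] \dfrac{2a(a-1)-d}{2a+d-2},&d\ge4.\end{cases}$$
The minimum exceeds $\gamma_0$ somewhere exactly when $b>a$ and this slope is positive. Theorems 2 and 3 give the first assertions. For $b\ge a+1$ and $d\ge4$, the two functions cross at $\nu=a(a+1)/\Delta$, which gives $\kappa^*$ and $\gamma(\kappa^*)$. ∎

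## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).

Bardenet, R. and Hardy, A. (2020). Monte Carlo with determinantal point processes. *Ann. Appl. Probab.* 30.

Barooah, P. and Hespanha, J. P. (2007). Estimation on graphs from relative measurements. *IEEE Control Systems Magazine* 27.

Barp, A., Oates, C. J., Porcu, E. and Girolami, M. (2022). A Riemann–Stein kernel method. *Bernoulli* 28. arXiv:1810.04946.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* 13.

Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.* 23.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44.

Lawler, G. F. (1991). *Intersections of Random Walks.* Birkhäuser.

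Lu, F. and Milios, E. (1997). Globally consistent range scan alignment for environment mapping. *Autonomous Robots* 4.

Oates, C. J., Cockayne, J., Briol, F.-X. and Girolami, M. (2019). Convergence rates for a class of estimators based on Stein's method. *Bernoulli* 25. arXiv:1603.03220.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

Zhou, H., Sugiyama, M. and Suzuki, T. (2026). Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
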